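# Optimal statistical control for spatio-temporal source imaging with refitted multi-task scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Thresholding an MEG/EEG source map amounts to testing the rows of a $p\times T$ coefficient matrix with $s$ nonzero rows, using $n$ sensors. The desparsified multi-task Lasso of Chevalier, Gramfort, Salmon and Thirion (2020) does this with a chi-square statistic. Its remainder bound vanishes when $s^2(T+L)L=o(n)$, where $L=\log p$, so more time points allow fewer sources. We show that the optimal dependence on $T$ goes the other way. A refitted statistic has chi-square calibration when $sL=o(\min\{n^{1/2}T^{1/4},n^{2/3}\})$, with no restriction on $T$. It also gives finite-sample control of the spatially tolerant family-wise error rate for every design. On typical Gaussian designs it attains the minimax squared detection radius, which we prove to be of order
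$$\sqrt{TL}+L+\frac{\sqrt T\,(sL)^{3/2}+(sL)^2}{n}.$$
A polynomial-time version attains the oracle order $\sqrt{TL}+L$ for every $T$ when $s^2L=O(n)$. A low-degree lower bound matches this threshold.

## 1 Introduction

Magneto- and electroencephalography (M/EEG) record brain activity on a few hundred sensors, while candidate sources number in the thousands. Deciding which sources are active over a time window is a multiple testing problem in a high-dimensional multi-task regression. The design is fixed by the head geometry.

For one time point, the standard tool is the desparsified Lasso (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). It needs $s\log p=o(\sqrt n)$, and this order is necessary when the design covariance is unknown (Cai and Guo, 2017). Chevalier et al. (2020) extended the method to $T$ time points. Their main result writes the estimation error as a Gaussian term plus a remainder. Their guarantees on false discoveries follow by neglecting that remainder and a compression error.

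Bellec and Romon (2021) obtained chi-square limits at larger sparsity, for Gaussian random designs whose covariance is known or has a sparse inverse. They need $sT=o(n)$. In both works the admissible sparsity decreases with $T$, and neither covers $T\ge n$.

We make three contributions.

1. We give a sharper decomposition (Propositions 1 and 2). Its remainder is independent of the Gaussian term, and its squared norm can be predicted accurately from the data. The remainder therefore need not vanish.
2. We construct $p$-values with finite-sample error control, with no restricted eigenvalue or compression assumption (Proposition 5).
3. We prove a matching minimax lower bound, and a low-degree lower bound for efficient tests (Propositions 6 and 7).

## 2 Theoretical Background

This section introduces the model, recalls the existing guarantee, and presents the new statistic. Proofs are in Appendix B.

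### 2.1 Model and notation

We observe
$$Y=XB+E, \tag{1}$$
where $X\in\mathbb R^{n\times p}$ is deterministic, $B\in\mathbb R^{p\times T}$, and the rows of $E$ are independent $\mathcal N(0,M)$. A known integer $s\ge1$ bounds the size of the row support $\mathrm{Supp}(B)$. We write $X_j$ for a column of $X$ and $B_j$ for a row of $B$. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_{\rm op}$ is the spectral norm. We take $p\ge3$ and set
$$L=\log p,\qquad \omega(x)=\sqrt{Tx}+x .$$

Unless stated otherwise, $M$ is known and positive definite. Multiplying (1) by $M^{-1/2}$, we then assume $M=I_T$. The noncentral chi-square law with mean $T+\lambda$ is denoted $\chi^2_T(\lambda)$. Limits are taken as $p\to\infty$, with $n,s,T$ depending on $p$. Constants $c,C$ may change from line to line.

### 2.2 Metrics for statistical inference

Let $d$ be the distance between sources and $\delta>0$ a tolerance. The sources far from $j$ form the set $F_j=\{k:d(j,k)\ge\delta\}$. We call $j$ *$\delta$-null* if $\mathrm{Supp}(B)\subset F_j$. Corrected $p$-values *control the $\delta$-FWER* if
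$$\mathbb P(\hat p_j\le\alpha\text{ for some $\delta$-null }j)\le\alpha\qquad\text{for all }\alpha\in(0,1).$$
At the *finest resolution*, $F_j=\{1,\dots,p\}\setminus\{j\}$, and this is ordinary family-wise error rate (FWER) control.

To measure sensitivity, fix $\alpha\in(0,1/2)$. The *minimax squared radius* $\mathcal R(X)$ is the infimum of the numbers $t$ for which some possibly randomized procedure has both of the following properties, for every $B$ with at most $s$ nonzero rows:

- its FWER is at most $\alpha$;
- each $j$ with $n\|B_j\|^2\ge t$ is detected with probability at least $1/2$.

### 2.3 Classical solutions

A *score* $z_j\in\mathbb R^n$ is a unit vector computed from $X$, such as a normalized nodewise Lasso residual. The desparsified multi-task Lasso (d-MTLasso) satisfies
$$(z_j^\top X_j)(\hat B_j-B_j)=z_j^\top E+\sum_{k\ne j}(z_j^\top X_k)(B_k-\hat B^{\rm MTL}_k),$$
where $\hat B^{\rm MTL}$ is the multi-task Lasso. Chevalier et al. (2020) bound the sum using $\max_{k\ne j}|z_j^\top X_k|=O(\sqrt L)$ and a restricted eigenvalue condition. For a well-conditioned design and the usual penalty level, the bound on its squared norm is
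$$O\big(s^2L(T+L)/n\big). \tag{2}$$

### 2.4 Refitted multi-task score

Fix $j$ and a score $z_j$, and put $Q_j=I-z_jz_j^\top$. For $S\subset F_j$, let $\Pi_S$ be the orthogonal projector onto the span of the vectors $Q_jX_k$, $k\in S$. We select a set $\hat S\subset F_j$ of at most $m$ sources from $Q_jY$ alone, by one of two rules. Ties are broken in a fixed order.

**Exhaustive rule.** Set $m=s$ and $\eta=\omega(sL)$. Among sets of size at most $s$, let $\hat S$ minimize
$$\Phi(S)=\max_{S'\subset F_j,\ |S'|\le s}\|(\Pi_{S\cup S'}-\Pi_S)Y\|_{\rm op}.$$

**Greedy rule.** Set $m=\lceil72\kappa^3\rceil s$ and $\eta=s\,\omega(L)$. Whenever this rule is used, we assume the following, and constants may depend on $\kappa$.

**(H1)** $|F_j|>m+s$, and every Gram matrix of at most $m+s+1$ of the vectors $Q_jX_k$, $k\in F_j$, is invertible with condition number at most $\kappa$.

Let $\mathrm{RSS}(S)=\|(Q_j-\Pi_S)Y\|^2$ and start from any fixed set $S$ of size $m$.

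1. Add the source that decreases RSS the most, giving $S^+$.
2. Delete from $S^+$ the source that increases RSS the least, giving $S'$.
3. If $\mathrm{RSS}(S')<(1-\frac1{nT})\mathrm{RSS}(S)$, restart from $S'$. Otherwise return $\hat S=S$.

**The statistic.** Let $\mu_j$ be any known number such that
$$|z_j^\top Xv|\le\mu_j\|Q_jXv\|\quad\text{for all $(m+s)$-sparse $v$ supported in }F_j. \tag{3}$$
If no such number exists, we never declare $j$ active. Otherwise, for $|S|\le m+s$, there is a unique $a_S\in\mathrm{range}(\Pi_S)$ with $a_S^\top X_k=z_j^\top X_k$ for all $k\in S$, and $\|a_S\|\le\mu_j$. Define
$$\hat a_j=a_{\hat S},\qquad D_j=(z_j-\hat a_j)^\top Y .$$

The sources near $j$ produce the signal $H_j=\sum_{k\notin F_j}X_kB_k$. Put
$$\theta_j=z_j^\top H_j,\qquad e_j^2=\mu_j^2\,(\eta+\|H_j\|^2).$$
If $j$ is $\delta$-null, then $H_j=0$. At the finest resolution, $\theta_j=(z_j^\top X_j)B_j$.

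**Proposition 1.** *For either rule,*
$$D_j=\theta_j+\Lambda_j+\Delta_j,$$
*where $\Lambda_j\sim\mathcal N(0,I_T)$ is independent of $(\Delta_j,\hat a_j)$. With probability at least $1-p^{-2}$, for both $u=0$ and $u=\theta_j$,*
$$\Big|\,\|u+\Delta_j\|^2-\|u\|^2-T\|\hat a_j\|^2\Big|\le C_0\,e_j(\|u\|+e_j). \tag{4}$$
*The constant $C_0$ is numerical for the exhaustive rule and depends only on $\kappa$ for the greedy rule.*

For estimating a row of arbitrary size, the dependence on $H_j$ can be removed.

**Proposition 2.** *At the finest resolution, suppose that (3) holds for $4s$-sparse vectors. There is a number $c_j$, computed from $X$, with $|c_j-z_j^\top X_j|\le\mu_j\|X_j\|$, and a variant of the exhaustive rule for which Proposition 1 holds with*
$$\theta_j=c_jB_j,\qquad e_j^2=4\mu_j^2\,\omega(sL).$$

**Corollary 3.** *In either proposition, suppose $e_j^2=o(\sqrt T)$. Then the Kolmogorov distance between the law of $\|D_j-\theta_j\|^2/(1+\|\hat a_j\|^2)$ and $\chi^2_T$ tends to zero. If also $\|\theta_j\|^2=O(\sqrt T)$, the same holds for $\|D_j\|^2/(1+\|\hat a_j\|^2)$ and $\chi_T^2(\|\theta_j\|^2)$.*

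To read these results as rates, consider the following condition, for a constant $K$.

**(H2)** For all $j$: $\ \|X_j\|^2\le Kn$, $\ (z_j^\top X_j)^2\ge n/K$, and $\mu_j^2\le KsL/n$.

When $sL=o(n)$, the hypotheses behind (2) imply this bound on $\mu_j$ for the exhaustive rule. Condition (H2) also holds for many designs that have no restricted eigenvalue (Appendix A).

Under (H2), the remainder in Proposition 2 satisfies $\|\Delta_j\|^2=O(sL(T+sL)/n)$. This saves a factor $s$ on the term of (2) that contains $T$. The larger gain comes from (4), because only the error in predicting $\|\Delta_j\|^2$ affects calibration. Tests and confidence ellipsoids for $B_j$ are asymptotically exact as soon as
$$sL=o\big(\min\{n^{1/2}T^{1/4},\,n^{2/3}\}\big). \tag{5}$$
For the greedy test, the condition is $s^2L^{3/2}(1+\sqrt{L/T})=o(n)$. It follows, for every $T$, from the single-task condition $sL=o(\sqrt n)$.

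### 2.5 Noise parameters estimation

Suppose now that $M_{t,t'}=\sigma^2\rho^{|t-t'|}$, with $\sigma$ and $\rho\in[0,\rho_0]$ unknown and $\rho_0<1$ known. Assume $T\ge2$ and $n\ge2(m+1)$. Run either rule on the unwhitened data. With $\hat E=(Q_j-\Pi_{\hat S})Y$ and $\hat n=\mathrm{rank}(Q_j-\Pi_{\hat S})$, set
$$\hat v_\pm=\frac{\sum_{t<T}\|\hat E_{\cdot,t+1}\pm\hat E_{\cdot,t}\|^2}{2\hat n(T-1)},\qquad \hat\sigma^2=\frac{\hat v_++\hat v_-}2,\qquad \hat\rho=\frac{\hat v_+-\hat v_-}{\hat v_++\hat v_-}.$$
Clip $\hat\rho$ to $[0,\rho_0]$, and let $\hat M_j$ be the resulting covariance matrix.

**Proposition 4.** *With constants depending on $\rho_0$, Proposition 1 remains true for $D_jM^{-1/2}$, with $H_j$ replaced by $H_jM^{-1/2}$. If $j$ is $\delta$-null, then with probability at least $1-p^{-2}$,*
$$\|M^{-1/2}\hat M_jM^{-1/2}-I\|_{\rm op}\le\varepsilon:=C\Big(\sqrt{\tfrac{sL}{nT}}+\tfrac{s\eta}{nT}\Big).$$
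*If moreover (H2) holds and $sL\eta/n=o(\sqrt T)$, the law of $D_j\hat M_j^{-1}D_j^\top/(1+\|\hat a_j\|^2)$ approaches $\chi^2_T$ in Kolmogorov distance.*

Estimating the noise therefore leaves the sparsity conditions for null calibration unchanged.

### 2.6 Error control for spatially structured data

Write $\Psi(\lambda,t)=\mathbb P(\chi^2_T(\lambda)\ge t)$ and define
$$\hat\lambda_j=T\|\hat a_j\|^2+C_0\mu_j^2\eta,\qquad \hat p_j=\min\big\{1,\ p\,\Psi(\hat\lambda_j,\|D_j\|^2)+1/p\big\}.$$
Set $\hat p_j=1$ if (3) has no solution $\mu_j$.

**Proposition 5.**

*(i) The family $(\hat p_j)$ controls the $\delta$-FWER for all $n,p,T$. With the exhaustive rule, this holds for every design and every choice of scores.*

*(ii) Let $3/p\le\alpha<1$, and define $t_\alpha$ by $\Psi(0,t_\alpha)=(\alpha-2/p)/p$. Then*
$$\mathbb P(\hat p_j\le\alpha)\ge\mathbb P\big(\chi^2_T(\|\theta_j\|^2)\ge t_\alpha+Cr_j\big)-2p^{-2},$$
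*where $r_j=e_j(\|\theta_j\|+e_j+\sqrt L)+\mu_j\sqrt{TL}$.*

*(iii) Assume also (H2) and $sL\le cn$, with constants depending on $K$. If all active sources other than $j$ lie in $F_j$ and*
$$n\|B_j\|^2\ge C\big(\omega(L)+sL\eta/n\big),$$
*then $\mathbb P(\hat p_j\le\alpha)\ge1-3p^{-2}$.*

*(iv) In the setting of Section 2.5, (i) remains true after replacing $\|D_j\|^2$ by $(1-\varepsilon)_+D_j\hat M_j^{-1}D_j^\top$ and $1/p$ by $2/p$.*

An oracle that knew the far signal would apply a Bonferroni test to $\|\theta_j+\Lambda_j\|^2$. Part (ii) bounds the additional threshold paid for not knowing it. The design is never compressed, so no compression error arises.

## 3 Optimality

In this section we work at the finest resolution with $M$ known. The design is a realization of a matrix with independent $\mathcal N(0,1)$ entries, and all guarantees are conditional on it. For a fixed $\gamma\in(0,1/2)$, we assume
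$$2\le s\le p^{1/2-\gamma},\qquad sL=o(n). \tag{6}$$
The number $T\ge1$ is arbitrary.

### 3.1 Minimax detection radius

**Proposition 6.** *Under (6), with probability tending to one over $X$,*
$$\mathcal R(X)\asymp\omega(L)+\frac{sL}{n}\,\omega(sL),$$
*with constants depending only on $\gamma$. The exhaustive rule attains this order. The lower bound $c\,(sL/n)\,\omega(sL)$ also holds for a single level-$\alpha$ test of $B_1=0$.*

Hence the oracle order $\omega(L)$ is attainable if and only if $s=O(s_*)$, where
$$s_*=\min\big\{(n/L)^{1/2}(1+T/L)^{1/4},\ (n/L)^{2/3}\big\}.$$
The order in (5) is also optimal. If $sL/\min\{n^{1/2}T^{1/4},n^{2/3}\}\to\infty$, no valid test has the squared radius $O(\sqrt T)$ of a chi-square test.

### 3.2 Polynomial-time procedures

By Proposition 5 and Appendix A, the greedy rule has squared radius $O(\omega(L)(1+s^2L/n))$. This is the oracle order when $s^2L=O(n)$. For $T\le L$, Proposition 6 shows that this condition is necessary. For larger $T$ we have the following barrier.

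**Proposition 7.** *Assume (6), and let $0<t=o(\sqrt T\,sL/\sqrt n)$. There is a prior on matrices with at most $s$ nonzero rows, depending on $X$, that gives mass $1-o_{\mathbb P}(1)$ to $\{n\|B_1\|^2\ge t\}$ and satisfies*
$$\sup_f\frac{(\mathbb E_1f(Y)-\mathbb E_0f(Y))^2}{\mathrm{Var}_0f(Y)}=o_{\mathbb P}(1).$$
*Here $\mathbb E_0$ refers to $B=0$ and $\mathbb E_1$ to the prior. The supremum is over nonconstant polynomials of degree at most $(sL)^2/n$, whose coefficients may depend arbitrarily on $X$. An empty supremum is zero.*

If $T\ge L$ and $s^2L/n\to\infty$, we can take $t/\omega(L)\to\infty$, and the excluded degree is much larger than $\log p$.

### 3.3 Summary, guidelines and limitations

**Summary.** For well-conditioned designs, the sufficient conditions compare as follows.

| Method | Chi-square calibration | FWER control at squared radius $O(\omega(L))$ |
|---|---|---|
| d-MTLasso, from (2) | $s^2L(T+L)=o(n)$ | not analysed |
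| Greedy rule | $s^2L^{3/2}(1+\sqrt{L/T})=o(n)$ | $s^2L=O(n)$ |
| Exhaustive rule | $sL=o(\min\{n^{1/2}T^{1/4},n^{2/3}\})$ | $s=O(s_*)$ |

For $T=n$, the first condition fails even with one source. The last allows $s=o(n^{2/3}/L)$.

**Guidelines.** A score should maximize $z_j^\top X_j$ subject to a small $\mu_j$. Increasing $\delta$ removes constraints from (3), which quantifies the trade-off between spatial precision and sensitivity.

**Limitations.** The results concern a new statistic rather than d-MTLasso itself. The constants are not optimized, and we report no experiments. An upper bound on the sparsity is required, and the power bounds assume $M$ known. The lower bounds concern Gaussian designs in the range (6). Proposition 7 is a theorem about polynomials, and only evidence about general algorithms.

## 4 Conclusion

Additional time points increase the number of active sources among which one source can be tested at the oracle rate. Up to logarithms, this number grows from $n^{1/2}$ to $n^{2/3}$ and then saturates. In polynomial time, $n^{1/2}$ is attainable for every window length, and the low-degree bound indicates that going further is computationally hard.

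## 5 Statement of broader impact

The results apply to any Gaussian multi-response regression with a shared support. Use in clinical imaging would require empirical validation of the forward and noise models.

# Appendix

## A Conditions on the design

**Lemma A.** *Let $sL=o(n)$, and consider (3) for $q$-sparse vectors, where $q=O(s)$.*

*(i) Suppose $\max_{k\in F_j}|z_j^\top X_k|\le C\sqrt L$, and $\|Xv\|^2\ge cn\|v\|^2$ for all $q$-sparse $v$. Then one can take $\mu_j^2=O(sL/n)$.*

*(ii) Let the rows of $X$ be independent copies of a centered Gaussian vector $(x_1,\dots,x_p)$ with unit variances. Suppose $\mathrm{Var}(x_j\mid x_k,\,k\in F_j)\ge c$ for all $j$. With probability tending to one, there are scores satisfying (H2).*

*(iii) In the setting of Section 3, with probability tending to one, the scores $X_j/\|X_j\|$ satisfy (H2), and (H1) with $\kappa=2$.*

The usual restricted eigenvalue condition of order $s$ implies the eigenvalue bound in (i) for $q=2s$: apply it to the $s$ largest coordinates of $v$. In (ii) the covariance may be singular, and neighbouring sources may have identical columns. Since (H2) involves only $X$, the scores can be found without knowing that covariance.

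## B Proofs

### B.1 Probability lemma

**Lemma B.1.** *Let $g$ be Gaussian with mean $b$ and covariance $V$, where $\mathrm{rank}\,V\le d$ and $\|V\|_{\rm op}\le v$. With probability at least $1-4e^{-x}$,*
$$\big|\|g\|^2-\|b\|^2-\mathrm{tr}V\big|\le2\|b\|\sqrt{2vx}+2v(\sqrt{dx}+x)\le\tfrac12\|b\|^2+6v(\sqrt{dx}+x).$$

*Proof.* The term $2\langle b,g-b\rangle$ is centered Gaussian with variance at most $4v\|b\|^2$. By Laurent and Massart (2000, Lemma 1), $|\|g-b\|^2-\mathrm{tr}V|\le2\|V\|\sqrt x+2vx$ with probability at least $1-2e^{-x}$. Finally, $\|V\|\le v\sqrt d$ and $2\|b\|\sqrt{2vx}\le\|b\|^2/2+4vx$. ∎

We apply this lemma simultaneously to deterministic families of at most $p^{Cs}$ Gaussian vectors. Taking $x=C'sL$ makes the failure probability of each family at most $p^{-2}/2$. In Sections B.2–B.6, $x$ has this value.

We also use the following net bound (Vershynin, 2012, Lemmas 5.2 and 5.4). The unit sphere of $\mathbb R^d$ has a $1/4$-net of at most $9^d$ points, and every symmetric matrix $A$ satisfies $\|A\|_{\rm op}\le2\max|v^\top Av|$, the maximum being over this net.

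### B.2 The two selection rules

Drop the index $j$. Let $B^F$ be $B$ with the rows outside $F$ set to zero, and let $S^*$ be its support. Put
$$\Theta=QXB^F,\qquad R_S=(I-\Pi_S)\Theta,\qquad h=\|H\|.$$
Then $QY=\Theta+QH+QE$.

**Lemma B.2.** *Let the rows of $E$ have covariance $W\preceq I_T$. With probability at least $1-p^{-2}/2$, the exhaustive rule satisfies $\|R_{\hat S}\|_{\rm op}^2\le C(h^2+\eta)$. The greedy rule satisfies the same bound in Frobenius norm.*

*Proof.* Put $\tau=\mathrm{tr}W$.

**Exhaustive rule.** For each $S'$, the projector $P=\Pi_{S^*\cup S'}-\Pi_{S^*}$ has rank at most $s$ and annihilates $\Theta$. Lemma B.1 gives $|\|v^\top Y\|^2-\tau|\le\frac32h^2+6\omega(x)$ for all $v$ in a $1/4$-net of the unit sphere of its range. The net bound, applied to $P(YY^\top-\tau I)P$, yields
$$\Phi(S^*)^2\le\tau+3h^2+12\omega(x).$$

For each $S$ with $R_S\ne0$, let $v_S$ be a leading left singular vector of $R_S$. It is deterministic and lies in the range of $\Pi_{S\cup S^*}-\Pi_S$. The mean of $v_S^\top Y$ has norm at least $\|R_S\|_{\rm op}-h$. Hence, simultaneously for all these $S$,
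$$\Phi(S)^2\ge\|v_S^\top Y\|^2\ge\tau+\tfrac12(\|R_S\|_{\rm op}-h)_+^2-6\omega(x).$$
Since $\Phi(\hat S)\le\Phi(S^*)$, the terms $\tau$ cancel, and $(\|R_{\hat S}\|_{\rm op}-h)_+^2\le6h^2+36\omega(x)$.

**Greedy rule.** If a matrix has its spectrum in $[a,\kappa a]$, so do its principal submatrices and Schur complements. Rescaling any of these, or its inverse, to unit diagonal gives a spectrum in $[1/\kappa,\kappa]$.

Put $\eta'=\sqrt{(m+1)Tx}+x\le C\eta$. The bounds below hold simultaneously for all sets of size $m$ and $m+1$. We use them for the sets $S=\hat S$ and $S^+$ of the last iteration. Write $r=\|R_S\|$, and let $g^+$ and $g^-$ be the decrease and the increase of RSS in steps 1 and 2.

*Addition.* By a fixed rule, choose $U\subset F\setminus S$ of size $s$ containing $S^*\setminus S$. Let the columns of $V$ be the vectors $(I-\Pi_S)QX_k$, $k\in U$, normalized. Adding $k$ decreases RSS by the squared norm of the corresponding row of $V^\top Y$, so $sg^+\ge\|V^\top Y\|^2$.

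By (H1), the spectrum of $V^\top V$ lies in $[1/\kappa,\kappa]$. The columns of $R_S$ lie in the range of $V$, so the mean of $V^\top Y$ has squared norm at least $r^2/(2\kappa)-\kappa h^2$. Its covariance has trace $s\tau$ and spectral norm at most $\kappa$. Lemma B.1 gives
$$g^+\ge\tau+\frac{r^2}{4\kappa s}-\frac{\kappa h^2/2+6\kappa\eta'}{s}. \tag{7}$$

*Deletion.* Let $U'=S^+\setminus S^*$, so that $|U'|\ge m/2$. Let the columns of $V'$ be unit vectors spanning the ranges of $\Pi_{S^+}-\Pi_{S^+\setminus\{k\}}$, $k\in U'$. Then $|U'|g^-\le\|V'^\top Y\|^2$. These columns are normalized dual basis vectors, so $\|V'\|_{\rm op}^2\le\kappa$.

They are also orthogonal to $QX_l$ for $l\in S^+\cap S^*$. Thus $V'^\top\Theta=V'^\top\Theta'$, where $\Theta'=\sum_{l\in S^*\setminus S^+}QX_lB_l$. The Schur complement bound gives $\|\Theta'\|^2\le\kappa\|R_{S^+}\|^2\le\kappa r^2$. So the mean of $V'^\top Y$ has squared norm at most $2\kappa^2r^2+2\kappa h^2$, and Lemma B.1 gives
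$$g^-\le\tau+\frac{6\kappa^2r^2+6\kappa h^2+12\kappa\eta'}{m}. \tag{8}$$

*Termination.* Lemma B.1 gives $\|QE\|^2\le4nT+9x$, and (H1) gives $m\le n$. Therefore
$$g^+-g^-\le\frac{\mathrm{RSS}(S)}{nT}\le\frac{3(r^2+h^2)+27x}{m}+12.$$
Combining this with (7), (8) and $s\le x\le\eta'$,
$$\Big(\frac1{4\kappa s}-\frac{9\kappa^2}{m}\Big)r^2\le\frac{C(h^2+\eta')}{s}.$$
The factor on the left is at least $1/(8\kappa s)$, which proves the claim. ∎

### B.3 Proof of Proposition 1

Write $\ell(v)=z^\top Xv$, and let $\ell$ act on matrices column by column. By (3), the map $QXv\mapsto\ell(v)$ is a well-defined linear form of norm at most $\mu$ on $\mathrm{range}(\Pi_S)$, for $|S|\le m+s$. Its representing vector is $a_S$. Uniqueness gives $a_S=\Pi_Sa_{S\cup S^*}$ for $|S|\le m$.

Set $\Lambda=z^\top E$ and $\Delta_S=\ell(B^F)-a_S^\top Y$. Then $D=\theta+\Lambda+\Delta_{\hat S}$. Both $\hat S$ and $\Delta_{\hat S}$ are functions of $QY$, which is independent of $\Lambda$ because $Qz=0$.

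Since $\ell(B^F)=a_{S\cup S^*}^\top\Theta$, we have, for fixed $S$,
$$\Delta_S\sim\mathcal N(b_S,\|a_S\|^2I_T),\qquad b_S=a_{S\cup S^*}^\top R_S-a_S^\top H .$$
Lemma B.2 gives $\|b_{\hat S}\|\le\mu(\|R_{\hat S}\|_{\rm op}+h)\le Ce$. Lemma B.1 gives, for all $|S|\le m$ and both values of $u$,
$$\big|\|u+\Delta_S\|^2-\|u+b_S\|^2-T\|a_S\|^2\big|\le2\mu\sqrt{2x}\,\|u+b_S\|+2\mu^2\omega(x).$$
Now $\mu^2x\le\mu^2\omega(x)\le Ce^2$, and $|\|u+b_{\hat S}\|^2-\|u\|^2|\le Ce(\|u\|+e)$. Taking $S=\hat S$ proves (4). ∎

### B.4 Proof of Proposition 2

Let $\beta$ minimize $\|Q(X_j-X\beta)\|$ among $2s$-sparse vectors with $\beta_j=0$. Put $c_j=z^\top(X_j-X\beta)$. As $QX\beta$ is an orthogonal projection of $QX_j$, (3) gives $|z^\top X\beta|\le\mu\|X_j\|$.

Define $\ell(v)=z^\top Xv-c_jv_j$. Let $v$ be $2s$-sparse, and let $v'$ be $v$ with its $j$-th coordinate set to zero. The minimality of $\beta$ gives $|v_j|\,\|Q(X_j-X\beta)\|\le\|QXv\|$. Applying (3) to the $4s$-sparse vector $v'+v_j\beta$,
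$$|\ell(v)|=|z^\top X(v'+v_j\beta)|\le\mu\|QXv-v_jQ(X_j-X\beta)\|\le2\mu\|QXv\|.$$

Run the exhaustive rule over all $p$ columns, and let $a_S$ represent this new form $\ell$. Then
$$D=(z-a_{\hat S})^\top Y=c_jB_j+z^\top E+\ell(B)-a_{\hat S}^\top Y .$$
Sections B.2 and B.3 now apply with $F=\{1,\dots,p\}$, $H=0$, $\theta=c_jB_j$, and $2\mu$ in place of $\mu$. ∎

### B.5 Proof of Corollary 3

Since $\eta\ge\sqrt T$, we have $\|\hat a\|^2\le e^2/\eta=o(1)$. For $u\in\{0,\theta\}$ with $\|u\|^2=O(\sqrt T)$,
$$\begin{aligned}\|u+\Lambda+\Delta\|^2-(1+\|\hat a\|^2)\|u+\Lambda\|^2={}&2\langle\Lambda,\Delta\rangle+\big(\|u+\Delta\|^2-\|u\|^2-T\|\hat a\|^2\big)\\&-\|\hat a\|^2(\|u+\Lambda\|^2-T).\end{aligned}$$
Each term on the right is $o_{\mathbb P}(\sqrt T)$. For the first, use independence and $\|\Delta\|^2=o_{\mathbb P}(T)$, which follows from (4). For the second, use (4). For the third, use $\|u+\Lambda\|^2-T=O_{\mathbb P}(\sqrt T)$.

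It remains to see that $\chi_T^2(\lambda)$ gives vanishing mass to intervals of length $o(\sqrt T)$, uniformly. For $T\ge3$, it has an independent $\chi^2_{T-1}$ summand, whose density is at most $C/\sqrt T$. For $T\le2$, the square of a unit-variance Gaussian gives mass at most $C\sqrt l$ to any interval of length $l$. ∎

### B.6 Proof of Proposition 4

The eigenvalues of $M/\sigma^2$ lie between $(1-\rho_0)/(1+\rho_0)$ and its reciprocal. Both rules are invariant under rescaling $Y$. Lemma B.2, applied to $Y/\|M\|_{\rm op}^{1/2}$, therefore gives
$$\|R_{\hat S}M^{-1/2}\|_{\rm op}^2\le C(\eta+\|HM^{-1/2}\|^2).$$
Section B.3 then applies to the whitened quantities.

Suppose $H=0$. As $R_{\hat S}$ has rank at most $s$, we have $\|R_{\hat S}\|^2\le C\sigma^2s\eta$. Let $A_\pm\in\mathbb R^{T\times(T-1)}$ form the sums or differences of consecutive columns, divided by $\sqrt2$. For fixed $S$, the matrix $(Q-\Pi_S)YA_\pm$ is Gaussian with mean $R_SA_\pm$. Its covariance has rank at most $nT$, spectral norm at most $C\sigma^2$, and trace $\mathrm{rank}(Q-\Pi_S)(T-1)\sigma^2(1\pm\rho)$. Applying Lemma B.1 to all $S$, and using $\hat n\ge n/2$,
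$$|\hat v_\pm-\sigma^2(1\pm\rho)|\le C\sigma^2\varepsilon',\qquad\varepsilon'=\sqrt{\tfrac{sL}{nT}}+\tfrac{s\eta}{nT}.$$

Thus $|\hat\sigma^2/\sigma^2-1|+|\hat\rho-\rho|\le C\varepsilon'$. When $\varepsilon'$ is not small, the bound on $\hat\rho$ follows from clipping. Since $\sum_dd\rho_0^{d-1}<\infty$, the absolute row sums of $\hat M-M$ are at most $C\sigma^2\varepsilon'$. This proves the spectral bound.

Finally, $sL\eta/n=o(\sqrt T)$ implies $sL=o(n)$ and $\varepsilon T=o(\sqrt T)$. Replacing $M$ by $\hat M$ changes the statistic by $O_{\mathbb P}(\varepsilon T)$, so Section B.5 concludes the proof. ∎

### B.7 Proof of Proposition 5

(i) Let $j$ be $\delta$-null. Given $Q_jY$, the variable $\Psi(\|\Delta_j\|^2,\|D_j\|^2)$ is uniform. The function $\Psi$ is nondecreasing in its first argument, and $\|\Delta_j\|^2\le\hat\lambda_j$ on the event (4). For $1/p\le\alpha<1$,
$$\mathbb P(\hat p_j\le\alpha)\le(\alpha/p-p^{-2})+p^{-2}=\alpha/p .$$
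For smaller $\alpha$ the probability is zero. Summing over $j$ proves the claim.

(ii) A $\chi^2_T(\lambda)$ variable can be written as $\chi^2_T+2\sqrt\lambda\,\zeta+\lambda$, with $\zeta$ standard normal. Since $\mathbb P(\zeta>2\sqrt L)\le p^{-2}$, a union bound shows that $\hat p_j\le\alpha$ whenever
$$\|D_j\|^2\ge t_\alpha+\hat\lambda_j+4(\hat\lambda_jL)^{1/2}.$$
By (4) and independence, outside an event of probability $2p^{-2}$,
$$\|D_j\|^2\ge\|\theta_j+\Lambda_j\|^2-4\|\Delta_j\|\sqrt L+T\|\hat a_j\|^2-C_0e_j(\|\theta_j\|+e_j).$$
On the same event, $\|\Delta_j\|$ and $\hat\lambda_j^{1/2}$ are at most $\mu_j\sqrt T+Ce_j$. The terms $T\|\hat a_j\|^2$ cancel between the two displays, which gives (ii).

(iii) Here $\|\theta_j\|^2\ge n\|B_j\|^2/K$ and $\|H_j\|^2\le K^2\|\theta_j\|^2$. If $c$ is small enough, then
$$Cr_j\le\|\theta_j\|^2/4+C'(\mu_j^2\eta+\omega(L)).$$
By Lemma B.1, $t_\alpha\le T+C\omega(L)$. By the same lemma, $\chi^2_T(\|\theta_j\|^2)\ge T+\|\theta_j\|^2/2-C\omega(L)$ with probability at least $1-p^{-2}$. Apply (ii).

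(iv) On the event of Proposition 4, $(1-\varepsilon)_+D_j\hat M_j^{-1}D_j^\top\le D_jM^{-1}D_j^\top$. Repeat (i) with failure probability $2p^{-2}$. ∎

### B.8 Proof of Lemma A

If $|z^\top y|\le b\|y\|$ with $b^2\le1/2$, then $|z^\top y|\le\sqrt2\,b\|Qy\|$. It therefore suffices to bound $|z_j^\top Xv|/\|Xv\|$.

(i) We have $|z_j^\top Xv|\le C\sqrt{qL}\,\|v\|\le C'\sqrt{sL/n}\,\|Xv\|$.

(ii) Let $\nu_j$ be the conditional variance in the statement. Write $X_j=\xi+y$, where $y$ is a linear function of the far columns and $\xi\sim\mathcal N(0,\nu_jI_n)$ is independent of them. Condition on these columns and use Lemma B.1 and Gaussian tail bounds. With probability $1-O(p^{-2})$:

- $\|\xi\|^2=(1+o(1))n\nu_j$ and $\|X_j\|^2\le2n$;
- $\|y\|^2\le2n$ and $|\xi^\top y|\le C\sqrt{nL}$;
- the projection of $\xi$ on the span of any $q$ far columns has squared norm at most $CsL$.

Take $z_j=\xi/\|\xi\|$ and a union bound over $j$.

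(iii) The proof of (ii), with $\xi=X_j$, gives (H2). Given $X_j$, the vectors $Q_jX_k$ are independent standard Gaussian vectors in $z_j^\perp$. By Lemma B.1 and the net bound, all their Gram matrices of size $O(s)$ are within $C(\sqrt{nsL}+sL)=o(n)$ of $(n-1)I$ in spectral norm, with probability $1-O(p^{-2})$. A union bound over $j$ gives (H1). ∎

### B.9 Undetectable sparse signals

Let $G$ be an $N\times q$ standard Gaussian matrix, with $N\in\{n-1,n\}$. Let $s_0\ge1$ satisfy $s_0^2/q\le p^{-\gamma}$ and $s_0L=o(n)$. Draw a uniform set $S$ of $s_0$ columns, and put $g_S=s_0^{-1/2}\sum_{k\in S}G_k$. Independently, draw a uniform row vector $u\in\{\pm T^{-1/2}\}^T$. Given $G$, define two laws, in which "noise" has independent $\mathcal N(0,1)$ entries:

- $P_G$ is the law of $r\,g_Su/\|g_S\|+\text{noise}$ on $\mathbb R^{N\times T}$, and we put $\lambda=r^4/(2T)$;
- $P'_G$ is the law of $b\,g_S+\text{noise}$ on $\mathbb R^N$.

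**Lemma B.3.**

*(a) If $\lambda\le\gamma s_0L/16$, the chi-square divergence of $P_G$ from pure noise tends to zero in expectation over $G$.*

*(b) If $Nb^2\le\gamma s_0L/4$, the same holds for the divergence of $P'_G$ from $\mathcal N(0,(1+b^2)I_N)$.*

*(c) Let $\lambda=o(n)$ and $D\lambda\le\gamma^2s_0^2L^2/128$. For $P_G$ against pure noise, the supremum in Proposition 7, taken over degree at most $D$, tends to zero in expectation.*

*Proof.* Let $(S',u')$ be an independent copy of $(S,u)$. Put $J=|S\cap S'|$ and $\varrho=J/s_0$. Since $\mathbb E\binom Ji\le\binom{s_0}i(s_0/q)^i$, the binomial expansion gives
$$1\le\mathbb E\,p^{\gamma J/2}\le\exp(p^{\gamma/2}s_0^2/q)\to1. \tag{9}$$

Given $S$ and $S'$, write $g_{S'}=\varrho g_S+\sqrt{1-\varrho^2}\,g''$, with $g''$ standard Gaussian and independent of $g_S$. Put $\zeta=\langle g_S,g''\rangle/\|g_S\|\sim\mathcal N(0,1)$. Outside an event of probability $2e^{-N/16}$, we have $\|g_S\|^2\le2N$ and $\|g_{S'}\|^2\ge N/2$. The cosine $\phi$ of the angle between $g_S$ and $g_{S'}$ then satisfies
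$$\phi^2\le8\varrho^2+4\zeta^2/N. \tag{10}$$

(a) One plus the expected divergence equals $\mathbb E\exp(r^2\phi\langle u,u'\rangle)$. Averaging over the signs bounds this by $\mathbb Ee^{\lambda\phi^2}$. By (10), $\varrho^2\le\varrho$ and $\phi^2\le1$,
$$\mathbb Ee^{\lambda\phi^2}\le\mathbb E\,e^{8\lambda J/s_0}\,(1-8\lambda/N)^{-1/2}+2e^{\lambda-N/16}.$$
This tends to one, by (9) and $\lambda=o(n)$.

(b) Rescale the observation to unit variance, and consider one entry jointly with the corresponding row of $G$. Under the reference law, this vector is standard Gaussian. Under $P'_G$ given $S$, it has covariance $I+A_S$, where
$$A_S=\begin{pmatrix}0&v_S\\v_S^\top&0\end{pmatrix},\qquad v_S=\frac{b\,\mathbf 1_S}{\sqrt{s_0(1+b^2)}}.$$
By Gaussian integration, the two likelihood ratios have inner product $\det(I-A_SA_{S'})^{-1/2}=(1-v_S^\top v_{S'})^{-1}$. One plus the expected divergence is therefore
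$$\mathbb E\Big(1-\frac{b^2\varrho}{1+b^2}\Big)^{-N}\le\mathbb E\,e^{2Nb^2J/s_0}.$$
The inequality uses $b\le1$, which holds eventually. Conclude by (9).

(c) Write $\exp_D(y)=\sum_{d\le D}y^d/d!$. For a random signal $Z$ in standard Gaussian noise, one plus the supremum equals $\mathbb E\exp_D\langle Z,Z'\rangle$, where $Z'$ is an independent copy (Kunisky et al., 2019, Theorem 2.6).

The odd moments of $\langle u,u'\rangle$ vanish, and its moment of order $2d$ is at most $(2d)!/(d!(2T)^d)$. So it suffices to bound $\mathbb E\exp_D(\lambda\phi^2)$. For $y,y'\ge0$, we have $\exp_D(y+y')\le\exp_D(y)e^{y'}$, and
$$\exp_D(y)\le\sum_d\frac{(Dy)^d}{(d!)^2}\le e^{2\sqrt{Dy}}.$$
With (10), this gives
$$\mathbb E\exp_D(\lambda\phi^2)\le\mathbb E\,e^{2\sqrt{8D\lambda}\,J/s_0}\,(1-8\lambda/N)^{-1/2}+2e^{\lambda-N/16}.$$
The right side tends to one by (9). ∎

### B.10 Proofs of Propositions 6 and 7

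The upper bound in Proposition 6 follows from Proposition 5(i), (iii) and Lemma A(iii).

For the lower bound, we treat the four terms of the rate in turn. Each time, we construct a null prior and an alternative prior whose laws of $Y$, given $X$, are at total variation distance $o_{\mathbb P}(1)$. We also name a detection event that is a false discovery under the null prior. Its probability under the alternative prior is then at most $\alpha+o_{\mathbb P}(1)$, uniformly over valid procedures. Since $\alpha<1/2$, this rules out power $1/2$ at any signal level that the alternative prior reaches with probability $1-o_{\mathbb P}(1)$.

**Preparation for the first two terms.** Put $z=X_1/\|X_1\|$ and $w_k=z^\top X_k$. Let $G_k\in\mathbb R^{n-1}$ be the coordinates of $QX_k$ in an orthonormal basis of $z^\perp$. Given $X_1$, the variables $w_k$ and $G_k$, $k\ge2$, are independent and standard Gaussian. The set
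$$\mathcal K=\{k\ge2:w_k\ge\sqrt{\gamma L}\}$$
is therefore independent of $G$. Its size is binomial with mean at least $cp^{1-\gamma/2}/\sqrt L$, so $|\mathcal K|\ge p^{1-\gamma}$ with probability tending to one. Lemma B.3 then applies to the columns in $\mathcal K$, with $s_0=s-1\ge s/2$.

Under the alternative, draw a uniform $S\subset\mathcal K$ of size $s_0$. Choose the rows $B_k$, $k\in S$, as below, and set
$$B_1=-\|X_1\|^{-1}\sum_{k\in S}w_kB_k .$$
All other rows vanish. Then $z^\top Y$ is pure noise, independent of $QY$, and $B_1$ does not affect $QY$. The event is the detection of source 1. These two steps use only the level of the test of $B_1=0$.

**The term $\sqrt T(sL)^{3/2}/n$.** The null is $B=0$. Under the alternative, take $B_k=ru/(\sqrt{s_0}\|g_S\|)$, so that $QY$ has law $P_G$. With probability tending to one, $\|X_1\|^2$ and $\|g_S\|^2$ are at most $2n$, and then
$$n\|B_1\|^2\ge\frac{\gamma s_0L\,r^2}{4n}. \tag{11}$$
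Choose $r^4=\gamma Ts_0L/8$ and apply Lemma B.3(a).

**The term $(sL)^2/n$.** Take $B_k=(b/\sqrt{s_0},0,\dots,0)$ for $k\in S$, with $b^2=\gamma s_0L/(4n)$. When $\|X_1\|^2\le2n$, the alternative satisfies $n\|B_1\|^2\ge\gamma s_0Lb^2/2$.

Under the null, use the same rows, but draw $S$ uniformly from $\{2,\dots,p\}$ and set $B_1=0$. The mean of $z^\top Y$ then has norm $b|\sum_{k\in S}w_k|/\sqrt{s_0}$, whose expectation is at most $b=o(1)$. Replacing this mean by zero costs $o_{\mathbb P}(1)$ in total variation.

After this replacement, only the first column of $QY$ differs between the two laws. By Lemma B.3(b), both versions of that column are at distance $o_{\mathbb P}(1)$ from $\mathcal N(0,(1+b^2)I_{n-1})$.

**The term $\sqrt{TL}$.** The null is $B=0$. Under the alternative, one uniformly chosen row equals $B_k=ru/\|X_k\|$, with $r^4=\gamma TL/8$. Then $n\|B_k\|^2\ge r^2/2$ with probability tending to one. Apply Lemma B.3(a) with $G=X$ and $s_0=1$. The event is that some source is detected.

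**The term $L$.** Take one nonzero row $(b,0,\dots,0)$, with $nb^2=\gamma L/4$. Its index is uniform on the first half of the sources under the null, and on the second half under the alternative. By Lemma B.3(b) with $s_0=1$, both laws approach the same reference law. The event is a detection in the second half.

The largest of the four terms is at least a quarter of their sum. This proves Proposition 6.

For Proposition 7, use the first alternative prior with $r^2=4nt/(\gamma s_0L)$. By (11), it reaches the level $t$. The hypothesis on $t$ gives $\lambda=o(n)$. Hence $D\lambda=o(s_0^2L^2)$ for $D\le(sL)^2/n$, and Lemma B.3(c) applies. The coordinates $z^\top Y$ carry no signal and do not change $\langle Z,Z'\rangle$. ∎

## C Computational aspects

The exhaustive rule inspects $p^{O(s)}$ sets. The smallest $\mu_j$ in (3) can be computed by the same enumeration. It is the largest cotangent of the angle between $z_j$ and the span of at most $m+s$ far columns.

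A greedy iteration solves at most $2p$ least squares problems. Every iteration but the last multiplies RSS by at most $1-1/(nT)$, so there are at most $1+nT\log(\mathrm{RSS}_{\rm start}/\mathrm{RSS}_{\rm end})$ iterations. Given a lower bound on the sparse eigenvalues, Lemma A(i) supplies $\mu_j$ without enumeration.

## D Related Work

- **Multi-task inference.** The closest works are Chevalier et al. (2020) and Bellec and Romon (2021). For unknown design covariance, the latter require $sT=o(n)$ and $\min(s,s_\Omega)^2(T+\log(p/s))L=o(n)$, where $s_\Omega$ is the sparsity of a column of the precision matrix. When $s_\Omega$ and $T$ are small, they reach sparsities beyond (5). This is consistent with Proposition 6, because their probabilities average over a design drawn after $B$ is fixed.
- **Spatial tolerance.** Chevalier et al. (2021) prove $\delta$-FWER control for clustered procedures, assuming valid cluster-level $p$-values and conditions on the correlation between clusters. Proposition 5(i) needs neither.
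- **Construction of the test.** Orthogonalizing a score against selected columns is related to Zhang and Zhang (2014) and Belloni et al. (2014). Conditioning on the data orthogonal to a contrast is standard in selective inference (Lee et al., 2016). The $p$-value combines the correction of Berger and Boos (1994) with bias-aware calibration (Armstrong et al., 2020). The greedy rule is a forward-backward scheme in the spirit of Zhang (2011).
- **Detection rates.** The sparse spectral scan and the scale $\omega(sL)$ come from sparse principal component detection (Berthet and Rigollet, 2013). Collier and Dalalyan (2017) study vector-valued linear functionals in the sequence model. For $T=1$, the term $(sL)^2/n$ corresponds to the rate of Cai and Guo (2017), and Lemma B.3(b) follows the unknown-variance argument of Ingster et al. (2010). To our knowledge, the term $\sqrt T(sL)^{3/2}/n$ and the threshold (5) are new.
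- **Computational barriers.** We use the low-degree method as presented by Kunisky et al. (2019). Xie and Huang (2026) obtain low-degree barriers for general linear functionals with one response. The barrier in Proposition 7 concerns a single predictor, and arises because the time course of the nuisance signal is unknown.
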